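# A Cube-Root Law and a Critical Exponent for Manifold Learning by Kernel Density Ridges and Local PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammed and Narayanan (2017) fit a manifold to a noiseless uniform sample using either local principal components analysis (PCA) or the ridge of a log kernel density estimator with bandwidth $\sigma$. For the ridge they obtain Hausdorff error $O(\sigma^{5/4})$ and reach at least $c\sigma$. We determine how far these bounds can be improved and how far uniformity can be relaxed, for closed $C^2$ manifolds of dimension $d\ge2$, small bandwidths and sufficiently large noiseless samples. Over densities with $\sup f/\inf f\le\kappa$, for large $\kappa$, the ridge near the manifold has worst-case error of order $\kappa^{1/3}\sigma^2$ and worst-case reach of order $1/(\kappa^{1/3}\log\kappa)$. The worst-case tangent error of local PCA is of order $\kappa^{1/3}\sigma$. If we assume only that $f\in L^p$ and $1/f\in L^q$, then both methods succeed for every such $f$ exactly when $(d+1)/p+d/q\le3$. Beyond this line, every manifold carries a fixed density for which the ridge has a hole and local PCA is not uniformly consistent. In particular, a positive lower bound on the density is enough for surfaces, but not in any higher dimension.

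## 1 Introduction

Methods that fit a manifold to data are usually analyzed under the assumption that the data are spread fairly evenly. One might expect that only a lower bound on the sampling density matters, since additional noiseless points all lie on the manifold. For two standard methods this expectation is wrong, and we find the exact cost of uneven sampling.

Mohammed and Narayanan (2017) take $N$ uniform samples from a closed $d$-manifold $\mathcal M\subset\mathbb R^n$. They build two approximate squared-distance functions in the sense of Fefferman, Mitter, and Narayanan (2016). The first is the negative logarithm of a Gaussian kernel density estimator (KDE). They show that its ridge near $\mathcal M$ is a manifold $\mathcal M_{\rm put}$ with reach at least $c\sigma$ and Hausdorff error $O(\sigma^{5/4})$. The second uses tangent planes estimated by local PCA. They suggest that densities bounded away from zero, perhaps with a Lipschitz condition, could be treated similarly.

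Let $d\ge2$, let the density satisfy $\|f\|_p\|1/f\|_q\le\kappa$, and define the *amplification factor*
$$A:=\max\Big\{1,\ \big(\kappa\,\sigma^{-d/p-d/q}\big)^{1/(3-1/p)}\Big\}.\tag{1}$$
Suppose that $\sigma A$ is small and $N\sigma^{d+d/q}\gtrsim\|1/f\|_q\log N$. We prove that, with high probability, $\mathcal M_{\rm put}$ is diffeomorphic to $\mathcal M$ and
$$H(\mathcal M,\mathcal M_{\rm put})\lesssim A\sigma^2,\qquad \operatorname{reach}(\mathcal M_{\rm put})\gtrsim\frac1{A\log 2A},\qquad \text{local PCA error}\lesssim A\sigma .$$
When $\kappa$ exceeds a constant, we construct densities on every $\mathcal M$ that attain all three bounds. For the reach, the example requires $\sigma A\sqrt{\log A}$ to be small.

For a bounded density ratio, $A=\kappa^{1/3}$. The exponent $5/4$ then improves to $2$, and the reach no longer shrinks with $\sigma$. As $p$ and $q$ vary, every exponent in $(1,2]$ is the exact one for some class. For densities bounded below, $5/4$ is exact at $p=(4d+3)/9$.

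The exponent reaches $1$ on the line $(d+1)/p+d/q=3$. Both methods still work for each fixed density on this line, and both can fail beyond it. Thus, for densities bounded below, the assumption $f\in L^p$ suffices if and only if $p\ge(d+1)/3$.

The examples exploit curvature. A tilted hyperplane cuts $\mathcal M$ in a curved set of dimension $d-1$, and a curved set of that dimension spans at least $d$ directions. If enough mass lies near the cut, the best-fitting $d$-plane follows the hyperplane instead of the manifold.

### 1.1 Related work

Ozertem and Erdogmus (2011) proposed KDE ridges for fitting curves and surfaces. Genovese et al. (2014) bounded the distance from a manifold to the nearby population ridge by $O(\sigma^2\log(1/\sigma))$.

The closest result on the ridge is due to Qiao and Yao (2026). For a continuous positive density, they show that the nearby empirical ridge is a normal graph with error $O_{\mathbb P}(\sigma^2+\sigma\sqrt{\log N/(N\sigma^d)})$. They allow Gaussian noise of size $O(\sigma)$ and select the nearby ridge from the data, neither of which we do. They give no bound on the reach. In the noiseless case, Theorem 8 removes their second term, bounds the reach, and needs no continuity. For a bounded density ratio and $\sigma\asymp(\log N/N)^{1/d}$, with a large enough constant, it matches the minimax rate of Kim and Zhou (2015). Fefferman et al. (2019) obtain a reach bound independent of the bandwidth by a different construction.

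For local PCA, the best dependence on the density ratio that we know is $\kappa^{1/2}$ (Aamari and Levrard, 2019, Theorem 2 with $k=2$). Aamari, Aaron, and Levrard (2021, Proposition 3.2) have the factor $\kappa$ and allow a boundary. These bounds, unlike our sample size condition, do not involve the ambient dimension. Theorem 13 shows that the correct factor for closed manifolds is $\kappa^{1/3}$.

Our examples are a weighted analogue of the sliver simplices that obstruct Delaunay reconstruction (Cheng, Dey, and Ramos, 2005). A related instability of local regression under clustered designs was studied by Seifert and Gasser (1996). The pairing of integrability conditions on $f$ and $1/f$ is borrowed from degenerate elliptic equations (Trudinger, 1971).

### 1.2 Outline

Section 2 gives the model and the standard results that we use. Section 3 treats the ridge: Theorem 8 is the upper bound, Theorem 11 the matching example, and Theorem 12 the threshold. Section 4 treats local PCA and shows that thinning the sample repairs both methods. Section 5 discusses what remains open.

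## 2 Technical background and assumptions

### 2.1 Manifolds

Throughout, $\mathcal M\subset\mathbb R^n$ is a compact $C^2$ submanifold without boundary, of dimension $2\le d<n$, volume $V$ and reach $\tau$. We write $H$ for Hausdorff distance and $P_E$ for orthogonal projection onto $E$. For subspaces of equal dimension, $\angle(E,E'):=\|P_E-P_{E'}\|$ is the sine of the largest principal angle.

Positive constants $c,C$ depend only on $\mathcal M$, $p$ and $q$ unless indicated. In the upper bounds they depend on $\mathcal M$ only through $n,d,V,\tau$.

**Theorem 1** (Federer, 1959, Theorem 4.18). *A compact submanifold $X$ without boundary has reach at least $r$ if and only if $\operatorname{dist}(x'-x,T_xX)\le|x'-x|^2/(2r)$ for all $x,x'\in X$.*

**In the lemmas and proofs, all lengths are divided by $\sigma$** unless we say otherwise. We keep the letter $\mathcal M$ for the scaled manifold. *Coordinates at* $z\in\mathcal M$ place $z$ at the origin and write $y=(t,v)$, with $t$ tangent and $v$ normal. Put $\langle y\rangle:=1+|y|$. For $\sigma\le c$ we have the following standard facts (see Section 2.1 of Mohammed and Narayanan, 2017).

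- **(G1)** Every $y\in\mathcal M$ satisfies $|v|\le C\sigma|y|^2$.
- **(G2)** In the cylinder $|t|,|v|\le c/\sigma$, $\mathcal M$ is the graph of a $C^2$ function of $t$. This function vanishes to first order at $0$, has slope at most $1$, and has second derivative at most $C\sigma$.
- **(G3)** The volume of $\mathcal M\cap B(z,r)$ is at most $Cr^d$ for all $r$, and at least $cr^d$ for $r\le1$. Hence, for $r\ge1$, this set is covered by $Cr^d$ unit balls centered on $\mathcal M$.

A *unit affine function* at $z$ is a function $u(y)=a_0+a\cdot t$ with $a_0^2+|a|^2=1$. For a measure $w$, let $\lambda(w)$ be the minimum of $\int u^2\,dw$ over these functions.

### 2.2 Model

The points $y_1,\dots,y_N$, $N\ge2$, are independent with law $P$, which has density $f$ with respect to volume on $\mathcal M$. Their empirical measure is $P_N$. We fix $1\le p\le\infty$ and $0<q\le\infty$.

In the original coordinates, let $[f]_p$ be the supremum over $z\in\mathcal M$ of the $L^p$ norm of $f$ on $\mathcal M\cap B(z,\sigma)$. Define $[1/f]_q$ likewise. For the upper bounds we assume
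$$[f]_p[1/f]_q\le\kappa,\qquad \sigma A\le c,\qquad N\sigma^{d+d/q}\ge C\,\|1/f\|_q\log N,\tag{2}$$
with $A$ as in (1), $c$ small and $C$ large. The first condition is weaker than $\|f\|_p\|1/f\|_q\le\kappa$.

### 2.3 Ridges

For a finite measure $\mu$ on the scaled manifold, put $F(x):=-\log\int e^{-|x-y|^2/2}d\mu(y)$. A *ridge point* is a point where $\partial F$ is orthogonal to eigenvectors for the $n-d$ largest eigenvalues of $\partial^2F$. Ties may be broken in any way, so the set of ridge points is closed. It does not change when $\mu$ is multiplied by a constant.

We let $\mathcal M_{\rm put}$ be the set of ridge points at scaled distance less than $1$ from $\mathcal M$. In the theorems, $\mu$ is the empirical measure.

Let $m$ and $\Sigma$ be the mean and covariance of the probability measure proportional to $e^{-|x-y|^2/2}d\mu(y)$. Differentiation gives the familiar identities $\partial F=x-m$ and $\partial^2F=I-\Sigma$ (see, e.g., Qiao and Yao, 2026, Proposition 3.1). Therefore
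$$x\text{ is a ridge point}\iff x-m\text{ lies in a top }d\text{-dimensional eigenspace of }\Sigma.\tag{3}$$

### 2.4 Empirical processes

Consider the sets obtained by intersecting a ball with $\{|\chi|\le s\}$ or $\{|\chi|>s\}$, where $\chi$ is affine on $\mathbb R^n$. Their VC dimension is bounded in terms of $n$. The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1) give the following.

**Theorem 2.** *On an event $\mathcal E$ of probability at least $1-1/N$, every such set $U$ satisfies*
$$\tfrac12P(U)-C\tfrac{\log N}N\le P_N(U)\le2P(U)+C\tfrac{\log N}N.$$

We will work with a multiple $\mu$ of $P$ and the same multiple $\mu_N$ of $P_N$. The additive error then becomes $\beta:=C\mu(\mathcal M)\log N/N$. Integrating over the level sets of $\chi^2$ shows that, on $\mathcal E$, for every ball $B$ and every affine $\chi$,
$$\tfrac12\int_B\chi^2d\mu-\beta\sup_{\mathcal M\cap B}\chi^2\ \le\ \int_B\chi^2d\mu_N\ \le\ 2\int_B\chi^2d\mu+\beta\sup_{\mathcal M\cap B}\chi^2.\tag{4}$$
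All later arguments are deterministic on $\mathcal E$.

## 3 Kernel density estimation

For a rough density, $F$ need not be nearly constant along $\mathcal M$, so it need not be an approximate squared-distance function. We work directly with (3).

### 3.1 Bounding the mass of thin slabs

The following definition isolates what we need from the sample.

**Definition 3.** *A finite measure $\mu$ on $\mathcal M$ is $A$-balanced if, for all $z\in\mathcal M$, all unit affine functions $u$ at $z$, and all $r\ge1$,*

- **(B1)** $\int_{B(z,1)}u^2d\mu\ge c$;
- **(B2)** $\mu\big(B(z,r)\cap\{|u|\le4r^2/A\}\big)\le CA^2r^{d+3}$;
- **(B3)** $\mu(B(z,r))\le CA^3r^d$.

**Lemma 4.** *Assume (2). On $\mathcal E$, a multiple of $P_N$ is $A$-balanced.*

*Proof.* Let $\mu$ have density $g:=\sigma^{-d/q}[1/f]_q\,f$ on the scaled manifold. On every unit ball centered on $\mathcal M$,
$$\|1/g\|_q\le1,\qquad\|g\|_p\le A^{3-1/p}.$$
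Also $\mu(\mathcal M)=\sigma^{-d-d/q}[1/f]_q$, so (2) makes $\beta$ as small a constant as we wish. By Theorem 2 and (4), it suffices to check (B1)–(B3) for $\mu$.

There is $t_0$ with $|t_0|\le1/4$ and $|u(t_0)|\ge1/4$. Hence $|u|\ge1/8$ on a ball of radius $1/8$ that is centered on $\mathcal M$ and contained in $B(z,1)$. By Markov's inequality for $1/g$, we have $g\ge c$ on half the volume of $\mathcal M$ in that ball. This proves (B1).

For (B2), note that $\{|t|\le r,\ |u|\le s\}$ has Lebesgue measure at most $Cr^ds$. Indeed, if $|a|\ge1/(4r)$, it lies in a slab of width $8rs$. Otherwise $|u|\ge1/2$ for $|t|\le r$, and the set is empty unless $s\ge1/2$.

By (G2), the set in (B2) therefore has volume at most $Cr^{d+3}/A$ when $r\le c/\sigma$. For larger $r$ the same bound follows from (G3), since then $A\le Cr$. Hölder's inequality and the covering in (G3) bound its mass by
$$(Cr^d)^{1/p}A^{3-1/p}\,(Cr^{d+3}/A)^{1-1/p}\le CA^2r^{d+3}.$$
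The same argument applied to the whole ball gives (B3). ∎

The next lemma says that a large local mass must come with a large spread in every tangent direction.

**Lemma 5.** *Let $\mu$ be $A$-balanced. In coordinates at any $z\in\mathcal M$, the measure $w=e^{-|y|^2/2}\mu$ satisfies $\lambda(w)\ge c$ and $\int\langle y\rangle^4dw\le CA^2\lambda(w)$.*

*Proof.* The first claim follows from (B1). Let $u$ attain $\lambda(w)$. The set where $|u|>\langle y\rangle^2/A$ contributes at most $A^2\lambda(w)$ to the integral. Divide the remaining set into shells $r-1\le|y|<r$, $r=1,2,\dots$. By (B2), it contributes at most $\sum_r16r^4e^{-(r-1)^2/2}\,CA^2r^{d+3}\le CA^2$. ∎

### 3.2 The ridge of a balanced measure is a manifold

The covariance in (3) can be badly conditioned. To control derivatives without losing powers of $A$, we whiten the tangent coordinates and extend the best-fitting plane to complex values of $x$.

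**Lemma 6.** *Let $\mu$ be $A$-balanced, with $\alpha:=\sigma A\le c$. Put $R:=C_1\sqrt{\log2A}$ for a large constant $C_1$. In coordinates at any $z\in\mathcal M$, the ridge points with $|t|<1/(100R)$ and $|v|\le2$ form the graph of a real-analytic function $v=\Psi(t)$. For $|t|\le1/(200R)$,*
$$|\Psi|\le C\alpha,\qquad\|\partial\Psi\|\le C\alpha R,\qquad\|\partial^2\Psi\|\le C\alpha R^2.$$

*Proof.* Let $w$ be as in Lemma 5 and put $\lambda:=\lambda(w)$ and $s:=\alpha\sqrt\lambda$. Define
$$\Gamma:=\int(1,t)(1,t)^\top dw,\qquad\theta(y):=\Gamma^{-1/2}(1,t).$$
Then $\int\theta\theta^\top dw=I$ and $|\theta|^2\le\langle y\rangle^2/\lambda$. Let
$$\Omega:=\{\zeta=(\zeta_T,\zeta_N)\in\mathbb C^d\times\mathbb C^{n-d}:|\zeta_T|<1/(100R),\ |\zeta_N|<3\},\qquad w_\zeta:=e^{\zeta\cdot y}w .$$

*Step 1: moments.* Let $\zeta\in\Omega$. For $|y|\le R$, (G1) gives $|\zeta\cdot y|\le1/100+C\sigma R^2$. Since $\sigma R^2\le C_1^2\alpha$, we get $|e^{\zeta\cdot y}-1|\le1/10$ when $\alpha$ is small. For the other points, $|e^{\zeta\cdot y}|\le e^{4|y|}$, and (B3) gives
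$$\int_{|y|>R}\langle y\rangle^4e^{4|y|}dw\le CA^3e^{-R^2/4}\le\lambda/10$$
when $C_1$ is large. Define the holomorphic matrix functions
$$G:=\int\theta\theta^\top dw_\zeta,\qquad J:=\int v\theta^\top dw_\zeta,\qquad\Lambda:=\int vv^\top dw_\zeta .$$
The two estimates give $\|G-I\|\le1/2$ and $\int|\theta|^2d|w_\zeta|\le C$. Together with (G1) and Lemma 5, they also give $\int|v|^2d|w_\zeta|\le Cs^2$. Hence $\|\Lambda\|\le Cs^2$ and $\|J\|\le C_2s$ for a constant $C_2$.

*Step 2: a fixed point.* For an $(n-d)\times(d+1)$ matrix $Z$, write $Z\Gamma^{-1/2}=(b,B)$, so that $Z\theta=b+Bt$. Put $Z^\circ:=(0,B)\Gamma^{-1/2}$. This is linear in $Z$, and $\|Z^\circ\|\le\|Z\|/\lambda$. Consider the equation
$$\int(v-b-Bt)\,(1,\ t+B^\top v)^\top dw_\zeta=0.\tag{5}$$
Multiplying on the right by $\Gamma^{-1/2}$ turns it into
$$Z=\big(J+(\Lambda-ZJ^\top)Z^\circ\big)G^{-1}.$$
On the ball $\|Z\|\le4C_2s$, the term $(\Lambda-ZJ^\top)Z^\circ$ vanishes at $0$ and has Lipschitz constant at most $Cs^2/\lambda=C\alpha^2\le1/4$. So the right side is a contraction of this ball.

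Its fixed point is a uniform limit of the iterates starting at $0$. It is therefore holomorphic in $\zeta$, and real when $\zeta$ is real. It satisfies $|b|,\|B\|\le C\alpha$.

*Step 3: identifying the plane.* Let $\zeta=x$ be real. Then $w_x$ is proportional to the measure in (3). Let $m$ be its mean, let $S:=\int(y-m)(y-m)^\top dw_x$, and let $E$ be the graph of $B$.

The first column of (5) says that $m$ lies on the plane $v=b+Bt$. The components of $v-Bt$ are inner products with vectors spanning $E^\perp$. The components of $t+B^\top v$ are inner products with vectors spanning $E$. So the other columns of (5) say that $S$ preserves $E$ and $E^\perp$.

The eigenvalues of $S$ on $E^\perp$ are at most $\int|v-Z\theta|^2dw_x\le C\alpha^2\lambda$. Since $G\succeq I/2$, the quadratic form of $S$ is at least $\lambda/2$ on unit vectors of $T_z\mathcal M$. Thus $S$ has $d$ eigenvalues of size at least $\lambda/2$, and $E$ is its unique top $d$-dimensional eigenspace.

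*Step 4: the graph.* By (3), a real $x\in\Omega$ is a ridge point exactly when $x_N=\Phi(x)$, where $\Phi(\zeta):=b(\zeta)+B(\zeta)\zeta_T$. We have $|\Phi|\le C\alpha$ on $\Omega$. By Cauchy's estimate, $\Phi(\zeta_T,\cdot)$ is a contraction of the ball $|\zeta_N|\le2$. Its fixed point $\Psi(\zeta_T)$ is holomorphic, real at real points, and bounded by $C\alpha$. Cauchy's estimates in $\zeta_T$ give the derivative bounds. ∎

**Lemma 7.** *Under the hypotheses of Lemma 6, $\mathcal M_{\rm put}$ is a compact real-analytic manifold, and nearest-point projection onto $\mathcal M$ restricts to a $C^1$ diffeomorphism $\mathcal M_{\rm put}\to\mathcal M$. Moreover, $H(\mathcal M,\mathcal M_{\rm put})\le C\alpha$ and $\operatorname{reach}(\mathcal M_{\rm put})\ge c/(\alpha R^2)$.*

*Proof.* By Lemma 6, each unit normal disc contains exactly one ridge point, within $C\alpha$ of its center. Near this point the ridge is an analytic graph transverse to the disc. As the ridge is closed, this proves everything except the reach bound.

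Take $x,x'\in\mathcal M_{\rm put}$ at distance $r$, and use coordinates at the projection of $x$. If $r\le1/(200R)$, Taylor's theorem gives $\operatorname{dist}(x'-x,T_x\mathcal M_{\rm put})\le C\alpha R^2r^2$.

Suppose that $r>1/(200R)$. Both points are within $C\alpha$ of $\mathcal M$, so by (G1) the normal component of $x'-x$ is at most $C\alpha+C\sigma r^2$. Hence
$$\operatorname{dist}(x'-x,T_x\mathcal M_{\rm put})\le C\alpha+C\sigma r^2+C\alpha Rr\le C\alpha R^2r^2 .$$
Theorem 1 completes the proof. ∎

Combining Lemmas 4 and 7 and undoing the scaling gives the upper bound.

**Theorem 8.** *Assume (2). With probability at least $1-1/N$, $\mathcal M_{\rm put}$ is a compact real-analytic manifold that projects diffeomorphically onto $\mathcal M$, and*
$$H(\mathcal M,\mathcal M_{\rm put})\le CA\sigma^2,\qquad\operatorname{reach}(\mathcal M_{\rm put})\ge\frac c{A\log2A}.$$

### 3.3 Concentrating mass near a tilted hyperplane

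We now prepare the examples. Choose a ball that contains $\mathcal M$ and whose boundary touches it at a point $o$. Let $\nu$ be the inward unit normal of the ball at $o$. We use scaled coordinates at $o$, and write $t=(t_1,t')$ and $a=(a_1,a')$.

The linear function $h(y):=y\cdot\nu/\sigma$ satisfies $c|y|^2\le h\le C|y|^2$ on $\mathcal M$. For parameters $\delta,\eta>0$, put
$$\varphi(y):=t_1-\delta h(y),\qquad\rho:=\eta\delta,$$
$$\mathcal S:=\{y\in\mathcal M\cap B(0,\tfrac12):\ \tfrac18\le|t'|\le\tfrac14,\ |\varphi(y)|\le\rho\}.$$
The function $\varphi$ is linear on $\mathbb R^n$. Its zero set is a hyperplane with slope $\sigma/\delta$ in the direction $e_1$.

**Lemma 9.** *If $\sigma,\delta,\eta\le c$, then $c\rho\le\operatorname{Vol}(\mathcal S)\le C\rho$, and every $u=a_0+a\cdot t$ satisfies*
$$\int_{\mathcal S}u^2\,d\mathrm{Vol}\ge c\rho\,(a_0^2+|a'|^2+\delta^2a_1^2).$$

*Proof.* Using (G2), regard $h$ as a function of $t$ for $|t|\le1$. Its gradient is bounded, and as $\sigma\to0$ it converges uniformly to a positive definite quadratic form $Q$.

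Fix $t'$ in the annulus. The derivative of $\varphi$ in $t_1$ lies in $[1/2,2]$. So $|\varphi|\le\rho$ defines an interval of length between $\rho$ and $4\rho$, contained in $|t_1|\le C\delta$. This gives the volume bounds.

On that interval $t_1=\delta\,(Q(0,t')+e)$, where $|e|\le\eta+C\delta+o(1)$. Thus
$$u=a_0+a'\cdot t'+\delta a_1Q(0,t')+\delta a_1e .$$
Since $d\ge2$, the functions $1,t_2,\dots,t_d,Q(0,t')$ are linearly independent on the annulus. The sum of the first three terms therefore has $L^2(\mathcal S)$ norm at least $c\sqrt\rho\,(|a_0|+|a'|+\delta|a_1|)$. The last term has at most half this norm when $\sigma,\delta,\eta$ are small. ∎

The next lemma shows that the empirical ridge stays close to any hyperplane that fits the weighted population well.

**Lemma 10.** *Fix $K\ge1$. Suppose that $\mathcal E$ holds with $\beta\le1$. Let $x$ be a ridge point of $\mu_N$ with $|x|\le K$, and put $w:=e^{-|x-y|^2/2}\mu$. Assume that $\int|y|^2dw\le Kw(\mathcal M)$ and that $\lambda(w)$ exceeds a large constant depending on $K$. Then every linear function $\psi$ with $|\psi|\le K\langle y\rangle^2$ on $\mathcal M$ satisfies*
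$$\psi(x)^2\le C_K\,\frac{1+\int\psi^2dw}{\lambda(w)} .$$

*Proof.* Put $w_N:=e^{-|x-y|^2/2}\mu_N$. Integrate (4) over the balls $B(x,r)$ against $re^{-r^2/2}dr$. This gives
$$\tfrac12\int\chi^2dw-C_K\le\int\chi^2dw_N\le2\int\chi^2dw+C_K$$
when $\chi$ is $\psi$, a coordinate function, or a unit affine function (including the constant $1$). Hence $\lambda(w_N)\ge\lambda(w)/4$ and $w_N(\mathcal M)\ge w(\mathcal M)/4\ge\lambda(w)/4$. It also follows that the mean $m$ of $w_N$ satisfies $|m|\le C_K$.

Let $S:=\int(y-m)(y-m)^\top dw_N$, and let $E$ be a top $d$-dimensional eigenspace containing $x-m$. Testing $S$ on $T_o\mathcal M$ shows that its $d$-th eigenvalue is at least $\lambda(w_N)$. Writing $\psi(y)=\xi\cdot y$, we have
$$\lambda(w_N)|P_E\xi|^2\le\xi^\top S\xi\le\int\psi^2dw_N,\qquad w_N(\mathcal M)\,\psi(m)^2\le\int\psi^2dw_N .$$
The claim follows from $\psi(x)=\psi(m)+P_E\xi\cdot(x-m)$. ∎

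### 3.4 The bounds are attained

A heavy layer on $\mathcal S$ tilts the ridge. To produce the logarithm in the reach, we add a distant cluster whose influence switches on abruptly and pulls the ridge back.

**Theorem 11.** *Let $\kappa\ge C$ and $\sigma A\le c$. There is a density $f$ on $\mathcal M$, with $\|f\|_p\|1/f\|_q\le\kappa$ and $\|1/f\|_q\le C$, that has the following property. If $N\sigma^{d+d/q}\ge C\log N$, then with probability at least $1-1/N$,*
$$H(\mathcal M,\mathcal M_{\rm put})\ge cA\sigma^2 .$$
*If also $\sigma A\sqrt{\log A}\le c$, then on the same event $\operatorname{reach}(\mathcal M_{\rm put})\le C/(A\log A)$.*

*Proof.* We choose, in this order, a large constant $C_3$, a small constant $\eta$, and a large constant $\ell$. We then take $A$ large, which is possible because $A\ge\kappa^{1/3}$, and $\sigma A$ small. Until $\eta$ and $\ell$ are fixed, $c$ and $C$ do not depend on them.

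*The density.* Put $\rho:=C_3/A$ and $\delta:=\rho/\eta$. In this proof, $R$ is the largest solution of
$$R^2e^{-(R-1)^2/2}=\rho .$$
Then $R^2\asymp\log A$. We may assume that $\sigma R^2$, $\delta R$, $\ell/R$ and $\rho R^2e^\ell$ are small. Let $\mathcal D$ be the part of $\mathcal M$ within $1/R$ of the point above $Re_1$. Let $\mu$ have density
$$g:=\min\{\langle y\rangle^{2d/q},\sigma^{-d/q}\}+\rho^{-3}\mathbf 1_{\mathcal S}+\frac{\rho^{-1}}{\operatorname{Vol}(\mathcal D)}\mathbf 1_{\mathcal D},$$
and let $f$ be the corresponding probability density in the original coordinates.

By (G3) and Lemma 9, $c\le\|1/g\|_q\le C$ and $\|g\|_p\le C\sigma^{-d/p-d/q}+C\rho^{-(3-1/p)}$. Hence
$$\|f\|_p\|1/f\|_q=\sigma^{d/p+d/q}\|g\|_p\|1/g\|_q\le C+C\kappa/C_3^2\le\kappa .$$
Since $\rho^{-2}\le\sigma^{-d}$, we have $\mu(\mathcal M)\le C\sigma^{-d-d/q}$. So $\beta\le1$ and $\|1/f\|_q=\sigma^{d+d/q}\mu(\mathcal M)\|1/g\|_q\le C$. In particular (2) holds, and Lemmas 6 and 7 apply on $\mathcal E$.

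*Three ridge points.* For $j=-1,0,1$, let $z_j\in\mathcal M$ lie above $(1+j\ell/R)e_1$, and let $x_j$ be the ridge point in its unit normal disc. Then $|x_j-z_j|\le C\sigma A$. By (G2), the component of $x_j-z_j$ in $T_o\mathcal M$ is at most $C\sigma^2A$.

Put $w_j:=e^{-|x_j-y|^2/2}\mu$. For $y\in\mathcal D$,
$$\tfrac12|x_j-y|^2=\tfrac12(R-1)^2-j\ell+O(1).$$
So the third term of $g$ contributes mass of order $e^{j\ell}/R^2$ to $w_j$. The second contributes mass of order $\rho^{-2}$. The first contributes at most $C$ to $\int\langle y\rangle^4dw_j$. Therefore
$$w_j(\mathcal M)\ge c\rho^{-2},\qquad\int\langle y\rangle^4dw_j\le C\rho^{-2}.$$

Let $j\le0$. We have $|\varphi|\le C\langle y\rangle^2$ on $\mathcal M$, $|\varphi|\le\rho$ on $\mathcal S$, and $|\varphi|\le CR$ on $\mathcal D$. Hence $\int\varphi^2dw_j\le C$. Lemma 9 gives $\lambda(w_j)\ge c\rho^{-2}\delta^2=c\eta^{-2}$. By Lemma 10, $|\varphi(x_j)|\le C\eta$. The first coordinate of $x_j$ is close to $1$, so for small $\eta$,
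$$|\delta h(x_j)-1|\le\tfrac18\qquad(j=-1,0).\tag{6}$$

Now let $j=1$, and let $u$ be a unit affine function. If $|a_1|\ge1/2$, then $|u|\ge R/4$ on $\mathcal D$. Otherwise Lemma 9 gives $\int u^2dw_1\ge c\rho^{-2}$. In both cases $\int u^2dw_1\ge ce^\ell$. Lemma 10 with $\psi=h$ gives $|h(x_1)|\le C\rho^{-1}e^{-\ell/2}$. So for large $\ell$,
$$|\delta h(x_1)|\le C\eta^{-1}e^{-\ell/2}\le\tfrac18 .\tag{7}$$

*Conclusion.* The constants $\eta$ and $\ell$ are now fixed, so $\sigma/\delta\asymp\sigma A$. By (6),
$$\operatorname{dist}(x_0,\mathcal M)=|x_0-z_0|\ge\frac{7\sigma}{8\delta}-C\sigma\ge c\sigma A .$$
Undoing the scaling proves the first claim.

For the second, put $\Delta:=x_1+x_{-1}-2x_0$. By (6) and (7), $|\Delta|\ge\sigma/(2\delta)$, while the component of $\Delta$ in $T_o\mathcal M$ is at most $C\sigma^2A$. By Lemma 6 and (G2),
$$\angle(T_{x_0}\mathcal M_{\rm put},T_o\mathcal M)\le C\sigma A\sqrt{\log A}\le\tfrac14 .$$
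Also $|x_{\pm1}-x_0|\le C/R$. Applying Theorem 1 to the two pairs $(x_0,x_{\pm1})$ gives
$$c\sigma A\le\operatorname{dist}(\Delta,T_{x_0}\mathcal M_{\rm put})\le\frac C{R^2\operatorname{reach}(\mathcal M_{\rm put})}.$$
Undoing the scaling finishes the proof. ∎

### 3.5 The critical line

The density in Theorem 11 depends on $\sigma$. Beyond the critical line, a single cusp defeats all small bandwidths at once.

**Theorem 12.** *Let $N\to\infty$ and $\sigma\to0$ with $N\sigma^{d+d/q}/\log N\to\infty$.*

*(a) Suppose that $(d+1)/p+d/q\le3$, and fix any density with $f\in L^p$ and $1/f\in L^q$. With probability tending to one, $\mathcal M_{\rm put}$ is a manifold that projects diffeomorphically onto $\mathcal M$, and $H(\mathcal M,\mathcal M_{\rm put})=o(\sigma)$.*

*(b) Suppose that $(d+1)/p+d/q>3$. There is a density with $f\in L^p$ and $1/f\in L^q$, independent of $N$ and $\sigma$, with the following property. For every $L\ge1$, with probability tending to one, some ball of radius $L\sigma$ centered on $\mathcal M$ contains no ridge point.*

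*Proof.* (a) Apply Theorem 8 with $\kappa:=[f]_p[1/f]_q$. It suffices to show that $\sigma A\to0$, that is,
$$\kappa\,\sigma^{3-(d+1)/p-d/q}\to0.$$
This is clear if the exponent is positive. If it is zero, at least one of $p,q$ is finite, and $\kappa\to0$ by absolute continuity of the integral.

(b) Choose $\omega\ge0$ with $\omega>3-(d+1)/p$. We take $\omega=0$ if $q=\infty$, and $\omega<d/q$ otherwise. Then choose $\varepsilon\in(0,1)$ with
$$\omega-3-3\varepsilon+(d+1+\varepsilon)/p>0.\tag{8}$$
In the original coordinates at $o$, and for a small constant $r_0$, define
$$\mathcal C:=\{y\in\mathcal M:|y|\le r_0,\ |t_1-y\cdot\nu|\le|y|^{2+\varepsilon}\},\qquad f(y)\propto|y|^\omega\big(1+|y|^{-3-3\varepsilon}\mathbf 1_{\mathcal C}(y)\big).$$
On $\mathcal M$ near $o$, the derivative of $t_1-y\cdot\nu$ in $t_1$ is at least $1/2$. Hence $\operatorname{Vol}(\mathcal C\cap B(o,r))\le Cr^{d+1+\varepsilon}$. Summing over dyadic shells and using (8) shows that $f\in L^p$. The choice of $\omega$ gives $1/f\in L^q$.

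Pass to scaled coordinates. Take $\delta:=\sigma$ and $\rho:=8^{-3}\sigma^{1+\varepsilon}$, so that $\varphi=t_1-y\cdot\nu$ and $\eta=8^{-3}\sigma^\varepsilon$. Let $\mu$ be the multiple of $P$ with density
$$g=|y|^\omega\big(1+(\sigma|y|)^{-3-3\varepsilon}\mathbf 1_{\mathcal C}\big).$$
Then $\mu(\mathcal M)\le C\sigma^{-d-\omega}$, so $\beta\to0$. For small $\sigma$ we have $\mathcal S\subset\mathcal C$, and $g\ge c\rho^{-3}$ on $\mathcal S$.

On $\mathcal C\cap B(0,r)$ we have $|\varphi|\le C\rho r^{2+\varepsilon}$. The second term of $g$ gives this set mass at most $C\rho^{-2}r^{\omega+d-2-2\varepsilon}$. Here we summed over dyadic shells, using that the exponent is positive by (8) and $p\ge1$.

Consequently, for $|x|\le6L$, the measure $w=e^{-|x-y|^2/2}\mu$ satisfies
$$w(\mathcal M)\ge c_L\rho^{-2},\qquad\int|y|^2dw\le C_L\rho^{-2},\qquad\int\varphi^2dw\le C_L,\qquad\lambda(w)\ge c_L\eta^{-2}.$$
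The first and last of these use Lemma 9. By Lemma 10, on $\mathcal E$ every ridge point with $|x|\le6L$ has $|\varphi(x)|\le C_L\sigma^\varepsilon$.

Let $z\in\mathcal M$ lie above $4Le_1$. For small $\sigma$, the ball $B(z,L)$ lies in $B(0,6L)$. Since $|\partial\varphi|=\sqrt2$, we have $\varphi\ge2L$ on this ball, so it contains no ridge point. ∎

In case (b), the projection of $\mathcal M_{\rm put}$ misses a point of $\mathcal M$. It is therefore not surjective on $d$-dimensional homology mod $2$, and the inclusion of $\mathcal M_{\rm put}$ in the tubular neighborhood is not a homotopy equivalence.

## 4 Local principal components analysis

For a sample point $z$, let $\widehat T_z$ be a top $d$-dimensional eigenspace of
$$\sum_{|y_i-z|\le\sigma}(y_i-z)(y_i-z)^\top .$$
This is the estimator of Mohammed and Narayanan (2017), with a ball in place of their cylinder so that the window does not depend on the unknown tangent space. Let $\operatorname{err}:=\max_z\angle(\widehat T_z,T_z\mathcal M)$, where the maximum is over sample points.

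### 4.1 The sharp error and the critical line

**Theorem 13.**

*(a) Under (2), $\operatorname{err}\le CA\sigma$ with probability at least $1-1/N$. In the setting of Theorem 12(a), $\operatorname{err}\to0$ in probability.*

*(b) The density in Theorem 11 can be chosen so that, on the same event, $\operatorname{err}\ge cA\sigma$.*

*(c) In the setting of Theorem 12(b), the same density gives $\operatorname{err}\ge1/\sqrt2-o(1)$ with probability tending to one.*

*Proof.* (a) Let $\mu_N$ be the balanced measure of Lemma 4. In coordinates at $z$, let $w$ be its restriction to $B(0,1)$, and put $S:=\int yy^\top dw$. Split the ball according to whether $|u|\le4/A$, where $u$ attains $\lambda(w)$. Then (B1) and (B2) give $w(\mathcal M)\le CA^2\lambda(w)$. By (G1),
$$\int|v|^2dw\le C\sigma^2A^2\lambda(w).$$
By the min–max principle, the $(d+1)$-th eigenvalue of $S$ is at most $\int|v|^2dw$. So any unit vector $\xi\perp\widehat T_z$, with tangent component $\xi_T$, satisfies
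$$\lambda(w)|\xi_T|^2\le\int(\xi_T\cdot t)^2dw\le2\xi^\top S\xi+2\int|v|^2dw\le C\sigma^2A^2\lambda(w).$$
This proves the first claim. The second follows because $\sigma A\to0$ in the proof of Theorem 12(a).

(b) and (c). Use coordinates at $o$. In both constructions $\beta\le1$ and
$$g\ge c\rho^{-3}\text{ on }\mathcal S,\qquad\mu(B(0,2))\le C\rho^{-2},\qquad\int_{B(0,2)}\varphi^2d\mu\le C.$$
The set $B(0,1/2)\cap\{|\varphi|\le\rho\}$ has $\mu$-mass at least $c\rho^{-2}>2\beta$. By Theorem 2 it contains a sample point $z$, and then $\mathcal S\subset B(z,1)\subset B(0,2)$.

Let $S:=\int_{B(z,1)}(y-z)(y-z)^\top d\mu_N$ and $\xi:=\partial\varphi=e_1-(\delta/\sigma)\nu$. By (4) with $\chi=\varphi-\varphi(z)$, we have $\xi^\top S\xi\le C$. By (4) and Lemma 9, the quadratic form of $S$ is at least $c\eta^{-2}$ on unit vectors of $T_o\mathcal M$, provided $\eta$ is small. Hence $|P_{\widehat T_z}\xi|\le C\eta$.

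On the other hand, $|P_{T_z\mathcal M}\xi|\ge1-C\sigma|\xi|$ by (G2). Therefore
$$\angle(\widehat T_z,T_z\mathcal M)\ge\frac{1-C\eta}{\sqrt{1+\delta^2/\sigma^2}}-C\sigma .$$
In (b), $\eta$ is a small constant and $\sigma\le\delta\asymp1/A$ with $\delta$ small, so the right side is at least $c\sigma A$. In (c), $\delta=\sigma$ and $\eta\to0$. ∎

### 4.2 Thinning the sample

The obstruction comes from giving every observation equal weight. Passing to a net, a standard step in manifold reconstruction (e.g., Aamari and Levrard, 2018), removes it. The net must be used for the kernel sums and the covariances, and not only to choose the centers.

**Corollary 14.** *Let $f$ be any density with $1/f\in L^q$. Suppose that $\sigma\le c$ and $N\sigma^{d+d/q}\ge C\|1/f\|_q\log N$. Replace the sample by a maximal $\sigma/16$-separated subset. With probability at least $1-1/N$, the resulting $\mathcal M_{\rm put}$ is diffeomorphic to $\mathcal M$, and*
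$$H(\mathcal M,\mathcal M_{\rm put})\le C\sigma^2,\qquad\operatorname{reach}(\mathcal M_{\rm put})\ge c,\qquad\operatorname{err}\le C\sigma .$$

*Proof.* By the Markov argument in Lemma 4, on $\mathcal E$ every scaled ball of radius $1/16$ centered on $\mathcal M$ contains a sample point. So the subset meets every such ball of radius $1/8$, and its counting measure satisfies (B1). By (G3) and separation, it satisfies (B2) and (B3) with $A=1$. Apply Lemma 7 and the proof of Theorem 13(a). ∎

## 5 Discussion

One factor $A$ governs the worst-case accuracy of both methods and, with one logarithm, the reach of the ridge. The harmful mass can be very small. When $q=\infty$, the density in Theorem 11 is within $O(\sigma^dA^2)$ of uniform in total variation. By Corollary 14, discarding correct observations can improve the rate of convergence, and can restore the topology.

Several questions remain. Theorem 12(b) shows a failure at the scale of the bandwidth, and does not assert that the Hausdorff error stays bounded away from zero. We have not shown that the reach bound is sharp in the narrow range where $\sigma A$ is small but $\sigma A\sqrt{\log A}$ is not. For local PCA we studied the tangent estimates, and not the ridge later assembled from them. Finally, noise thickens the layers used in our examples, and it would be interesting to know how the critical line moves with the noise level.
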